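# Sharp Approximation Exponents for Deep Q-Learning: The Bellman Equation Saves Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal Q-function of a controlled diffusion depends on time, $n$ state variables and $m$ action variables. Qi (2025) proposed a residual network of neural operators to exploit its Bellman structure, and left the approximation rates open. We determine how much there is to exploit. For Lipschitz data, a fixed holding time and $n,m\ge2$, uniform accuracy $\epsilon$ costs $\epsilon^{-(n+m)+o(1)}$, whether one counts bits, ReLU weights of limited precision, or random evaluations of the data. The noise may be controlled, state dependent and degenerate. In contrast, Qi's architecture with any fixed linear decoder needs dimension of order $\epsilon^{-(1+n+m)}$ at every depth, as a generic Lipschitz function does. The upper bound comes from a residual scheme that reads the fine scales of the diffusion matrix at only a few random times. The scheme has no maximum principle, and we prove its stability by a localized energy estimate. Under uniform ellipticity the gap disappears: sparse grids are optimal, with exponent $\max\{n,m\}$.

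## 1 Introduction

A Deep Q-Network (DQN) represents the optimal action-value function $Q^*(t,s,a)$. If $Q^*$ is treated as a generic Lipschitz function, accuracy $\epsilon$ costs about $\epsilon^{-(1+n+m)}$ bits or network weights [3, 4, 5].

Qi [1] argued that approximation theory should use the fact that $Q^*$ solves a Bellman equation, and proved a universal approximation theorem for networks whose blocks imitate Bellman updates. Section 5 of [1] estimates that the blocks need $M\sim\epsilon^{-(1+n+m)}$ grid values in the Lipschitz case, and a number of weights exponential in $M$. It suggests sparse grids and spectral bases as remedies. This leaves the motivating question unanswered: is $Q^*$ any cheaper to represent than a generic function?

The answer is not evident, because the drift, diffusion and reward are themselves arbitrary Lipschitz functions of $1+n+m$ variables. Our contributions are as follows.

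1. **Fixed linear decoders gain nothing.** The estimate $M\sim\epsilon^{-(1+n+m)}$ cannot be improved by any choice of basis, encoder, blocks or depth (Theorem 4.1).
2. **The Bellman equation saves exactly one dimension.** For $n,m\ge2$, the metric entropy, the ReLU network size and the randomized evaluation complexity all have exponent $n+m$ (Theorem 4.2).
3. **Ellipticity turns the sum into a maximum.** With nondegenerate noise, sparse grids attain the optimal exponent $\max\{n,m\}$ (Theorem 5.1).

For transport equations with nonsmooth fields, the network rates in [6, 7] count time as a full variable, and linear widths are known to decay slowly [9]. The entropy estimates of [8] concern first-order equations with a fixed Hamiltonian at a fixed time. Under ellipticity, Qi's sequel [2] proves smoothness in the state and, separately, Lipschitz continuity in the action. Theorem 5.1 rests on mixed estimates instead. Randomization is known to help for dynamic programs with Lipschitz transition densities [10], for parametric integrals and ODEs [11, 12], and for parabolic equations with variable drift [13].

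The closest method is Jacot's multilevel Euler–Maruyama scheme [14], from which we take the idea of switching on fine corrections by Bernoulli variables. That scheme subsamples the *drift* and assumes state-independent isotropic noise. Its pathwise analysis does not extend to the diffusion coefficient, where mean-zero errors accumulate in the quadratic variation. An unbiased multilevel estimate of $\sigma\sigma^\top$ avoids this accumulation but is indefinite, so some steps solve the heat equation in the ill-posed direction. Our main technical result, Lemma 3.2, shows that the scheme can nevertheless be made stable without ellipticity. To our knowledge, no exponent below $1+n+m$ was known for this class of problems.

Section 2 fixes the model. Section 3 introduces the scheme, Section 4 states the main theorems, Section 5 treats elliptic problems, and Section 6 concludes. The proofs are in Appendices A–F.

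## 2 Preliminaries

### 2.1 Continuous-Time Markov Decision Process

Let $n,m\ge1$, $\mathcal S=\mathbb R^n/\mathbb Z^n$, $\mathcal A=[0,1]^m$ and $K_Q=[0,T]\times\mathcal S\times\mathcal A$. Actions are held for a time $\delta>0$, and $T$ is a multiple of $\delta$. Under action $a$,
$$ds_u=h(u,s_u,a)\,du+\sigma(u,s_u,a)\,dW_u,$$
where $W$ is a $d$-dimensional Brownian motion. Put $t^+=\min\{t+\delta,T\}$. With discount rate $\lambda>0$, the Bellman equation of [1] is
$$Q^*(t,s,a)=\mathbb E\Big[\int_t^{t^+}e^{-\lambda(u-t)}r(u,s_u,a)\,du+e^{-\lambda(t^+-t)}V^*(t^+,s_{t^+})\,\Big|\,s_t=s\Big],$$
where $V^*=\max_aQ^*$ and $V^*(T,\cdot)=g$.

**Assumption 2.1.** The functions $h,\sigma,r$ on $K_Q$ and $g$ on $\mathcal S$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

Let $\mathcal Q$ be the set of resulting functions $Q^*$. Constants $c,C$ may depend on $n,m,d,T,\delta,\lambda,\Lambda$ and on auxiliary parameters declared fixed. They never depend on $\epsilon$, which is always small, or on the individual problem.

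**Remark 2.2.** The torus keeps the state in a compact set without boundary conditions. If instead the state stays in a compact subset of $\mathbb R^n$, as in [1], rescale that set into the torus and extend the data. The upper bounds of Section 4 then apply. Its lower bounds also hold on a cube (Appendix D).

The function $e^{-\lambda t}Q^*$ is the undiscounted Q-function for the rewards $e^{-\lambda t}r$ and $e^{-\lambda T}g$. We therefore set $\lambda=0$ in Section 3 and in all proofs of upper bounds.

### 2.2 Forward and Backward Stochastic Estimates

For $t\le b\le T$ and a function $\varphi$ whose bound and Lipschitz constant are at most $C$, define
$$U^\varphi(t,s;b,a)=\mathbb E\Big[\int_t^br(u,s_u,a)\,du+\varphi(s_b)\,\Big|\,s_t=s\Big].$$
Thus $Q^*(t,s,a)=U^{V^*(t^+,\cdot)}(t,s;t^+,a)$. The standard $L^2$ estimates for Lipschitz SDEs [20, Ch. 1] give the following.

**(S)** $U^\varphi$ is Lipschitz in $s$ and $\frac12$-Hölder in $t$ and $b$. Changing $a$, or changing $(h,\sigma,r)$ in the uniform norm, by $\rho$ changes $U^\varphi$ by at most $C\rho\sqrt{b-t}$.

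There is no bound on $\nabla^2U^\varphi$. For smooth data, however, $\nabla U^\varphi$ along the trajectory solves a backward SDE whose martingale integrand is $\nabla^2U^\varphi\,\sigma$. Its energy is controlled by the Lipschitz constants alone. Appendix B proves a localized form of this estimate.

### 2.3 Architectures and Resources

The network of [1] is
$$\hat Q^{(l+1)}=\hat Q^{(l)}+\mathcal D_M\big(\mathcal N_l(\mathcal E_M\hat Q^{(l)})\big),\qquad\hat Q^{(0)}=0,\tag{1}$$
with an encoder $\mathcal E_M$, networks $\mathcal N_l$ on $\mathbb R^M$, and a decoder $\mathcal D_M:\mathbb R^M\to C(K_Q)$. If the decoder is linear, the possible outputs are exactly the elements of its range.

We consider the following worst-case costs of uniform accuracy $\epsilon$ on $\mathcal Q$.

- $\mathsf M(\epsilon)$ is the least $M$ in (1) for a linear decoder that does not depend on the problem.
- $\mathsf B(\epsilon)$ is the metric entropy: the binary logarithm of the least number of $\epsilon$-balls covering $\mathcal Q$.
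- $\mathsf W(\epsilon)$ is the least number of nonzero weights of a feedforward ReLU network with input $(t,s,a)$. Skip connections are allowed. Weights are dyadic rationals with at most $\log_2^2(1/\epsilon)$ digits, so a single weight cannot store a table.
- $\mathsf E^{\rm det}(\epsilon)$ and $\mathsf E^{\rm ran}(\epsilon)$ are the least numbers of adaptive point evaluations of $(h,\sigma,r,g)$ from which an algorithm can produce an $\epsilon$-approximation, deterministically or with probability $2/3$.

Throughout,
$$D=n+m,\qquad D^*=\max\{D,\tfrac45(D+1)\}.$$
Note that $D^*<D+1$, and that $D^*=D$ when $D\ge4$.

## 3 A Subsampled Iterative Scheme with BSDE-Type Stability

**Lemma 3.1 (Regularity).** *For $0\le i<T/\delta$, the map $(z,s,a)\mapsto Q^*(T-i\delta-z^2,s,a)$ is $C$-Lipschitz on $[0,\sqrt\delta]\times\mathcal S\times\mathcal A$. In particular, $Q^*$ is $\frac12$-Hölder in $t$.*

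*Proof.* See Appendix A.

The change of variable is needed. If $n=1$, $h=r=0$, $\sigma$ is a nonzero constant and $g=\Lambda\operatorname{dist}(\cdot,\mathbb Z)$, then $Q^*(t,0,a)\asymp\sqrt{T-t}$. Hence the Lipschitz continuity in $t$ asserted in [1, Lemma 3.1(d)] fails at $T$.

Let $\mathcal G_\eta$ be the set of $O(1/\eta)$ times obtained by using the same uniform $z$-grid, of mesh at most $\eta$, in every block. It is closed under $t\mapsto t^+$.

**Scales.** Fix an even integer $p\ge n+4$. For a large power of two $\theta$, put
$$\eta=\theta^{-(p-2)}=2^{-J},\qquad N=\theta/\eta,\qquad\tau=\theta^{-4p},\qquad t_k=k\tau .$$
Here $\eta$ is roughly the target accuracy, and $\theta$ is a small power of $1/\eta$. We have $\tau\le\eta^4$ and $J/\theta\to0$.

Let $\mathcal T_N$ be the real trigonometric polynomials on $\mathcal S$ with frequencies $|\xi|\le N$. Fix a smooth even function $\chi$ equal to $1$ for $|\xi|\le\frac12$ and to $0$ for $|\xi|\ge1$. Let $\Pi$ be the Fourier multiplier $\chi(\xi/N)$, and let $H=(-\eta^2\Delta)^p$. The operator $H$ serves as a spectral viscosity, in the spirit of [17].

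**Tables.** Let $J/2\le j\le J$. A *level-$j$ table* lists the values of $(h,\sigma,r)$ at one time in $2^{-j}\mathbb Z$, on the grid of mesh $2^{-j}$ in $\mathcal S\times\mathcal A$, rounded to multiples of $2^{-j}$. It has $O(2^{jD})$ entries.

For $f\in\{h,\sigma,r\}$, define $f_j(t,\cdot,a)$ as follows. Round $t$ and $a$ down to this grid, interpolate the table multilinearly in $s$, and apply the multiplier $\chi(\eta\xi)$. The interpolant is $C$-Lipschitz, so
$$f_j\in\mathcal T_{1/\eta},\qquad|f_j-f|\le C2^{-j},\qquad|\nabla^if_j|\le C_i\eta^{1-i}\quad(i\ge1).\tag{2}$$
Define $\varphi_J$ from $O(\eta^{-n})$ rounded values of $\varphi$ in the same way.

**The scheme.** With coefficients evaluated at $(t_k,\cdot,a)$, set
$$\Sigma_{k,j}=(\sigma_j,\ \eta I_n),\qquad\mathcal L_{k,j}=\tfrac12\Sigma_{k,j}\Sigma_{k,j}^\top:\nabla^2+h_j\cdot\nabla,\qquad F_{k,j}v=\mathcal L_{k,j}v+r_j.$$
For $0\le t_k<T$ and $J/2<j\le J$, take independent coins $\beta_{kj}\in\{0,1\}$ with means
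$$q_j=\tau\theta^3(2^{-j}/\eta)^4<1.$$
Start from $v_{k_1}=\varphi_J$, where $t_{k_1}\le T$, and iterate backward:
$$v_k=v_{k+1}+\tau\Big(\Pi F_{k,J/2}-H+\sum_{j>J/2}\frac{\beta_{kj}}{q_j}\Pi(F_{k,j}-F_{k,j-1})\Big)v_{k+1}+\zeta_k.\tag{3}$$
The term $\zeta_k\in\mathcal T_N$ allows for rounding errors. It may be any function of the coins with time index at least $k$, subject to $\|\zeta_k\|_\infty\le\tau\eta$. It is zero unless stated otherwise.

**Lemma 3.2 (Stability).** *For all $k\le k_1$, $s$ and $a$,*
$$\mathbb E\,\big|v_k(s)-U^\varphi(t_k,s;t_{k_1},a)\big|^2\le C\theta^n\eta^2.$$

*Proof.* See Appendix B.

The finest tables are read only $O(\theta^3)$ times on average, whereas a full grid contains order $1/\eta$ of them. The probabilities $q_j$ are chosen so that the energy injected by the coins is smaller than the energy dissipated by the diffusion. This is an analogue of the stochastic parabolicity condition for SPDEs [15].

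**Lemma 3.3 (Few Tables Answer All Queries).** *Fix a list of at most $\eta^{-C}$ queries $(\varphi,t,s,b,a)$. Answer each by running (3) from $b$ to $t$, both rounded down to multiples of $\eta^2$, and taking the median over $R$ independent families of coins. The same families serve all queries.*

*(a) For a suitable $R=O(J)$, with probability at least $1-\eta$, every answer is within $C\theta^{n/2}\eta$ of $U^\varphi(t,s;b,a)$.*

*(b) In one family, the expected number of coins equal to $1$ is $O(\theta^3\eta^{-2})$. The tables that this family can call for have $O(J\theta^3\eta^{-D^*})$ entries in expectation.*

*Proof.* See Appendix C.

## 4 Optimal Approximation via the Subsampled Scheme

**Theorem 4.1 (No Gain for Linear Decoders or Deterministic Sampling).** *Under Assumption 2.1,*
$$\mathsf M(\epsilon)\asymp\mathsf E^{\rm det}(\epsilon)\asymp\epsilon^{-(D+1)}.$$
*If all derivatives of the data up to a fixed order $\kappa\ge1$ are also required to be bounded by $\Lambda$, then still $\mathsf M(\epsilon)\ge c\,\epsilon^{-(D+1)/\kappa}$.*

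*Proof.* See Appendix D.

Thus the estimate for $M$ in [1, Section 5.1] cannot be improved at any finite order of smoothness. This covers sparse grids, spectral bases and every other fixed family of features.

**Theorem 4.2 (Gain of Exactly One Dimension).** *Under Assumption 2.1, for every fixed $\gamma>0$,*
$$c\,\epsilon^{-D}\le\mathsf B(\epsilon),\ \mathsf E^{\rm ran}(\epsilon)\le C\epsilon^{-D^*-\gamma},$$
$$\frac{c\,\epsilon^{-D}}{\log^2(1/\epsilon)}\le\mathsf W(\epsilon)\le C\epsilon^{-\max\{D^*,\,n+2\}-\gamma}.$$
*In particular, if $n,m\ge2$, all three quantities equal $\epsilon^{-(n+m)+o(1)}$.*

*Proof.* See Appendix E.

The network differs from (1) in when it sees the query. In (1), the whole Q-function is formed first and evaluated last. Here $(t,a)$ enters at the start and selects the terminal data and the coefficients. The residual blocks then act on functions of $s$ alone.

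## 5 Ellipticity and the Curse of Dimensionality

The examples behind Theorem 4.1 have no noise. With nondegenerate noise, the sparse-grid proposal of [1, Section 5.2] succeeds, and it needs no additional smoothness of the data.

**Theorem 5.1 (Sparse Grids Are Optimal under Ellipticity).** *Fix $\nu>0$ and restrict Assumption 2.1 to problems with $\sigma\sigma^\top\ge\nu I$. Suppose this class is nonempty and $\max\{n,m\}\ge2$. Then both $\mathsf M(\epsilon)$ and $\mathsf B(\epsilon)$ equal $\epsilon^{-\max\{n,m\}+o(1)}$.*

*Proof.* See Appendix F.

For $n,m\ge2$, the exponents of $1/\epsilon$ are therefore as follows.

| Class | Linear decoder | Metric entropy |
|---|---|---|
| Lipschitz functions on $K_Q$ | $1+n+m$ | $1+n+m$ |
| Optimal Q-functions | $1+n+m$ | $n+m$ |
| Optimal Q-functions, elliptic noise | $\max\{n,m\}$ | $\max\{n,m\}$ |

## 6 Conclusion

Under the assumptions of [1], the Bellman equation makes $Q^*$ cheaper than a generic function by a factor $\epsilon^{-1+o(1)}$ when $n,m\ge2$. A ReLU network can collect this saving, and a fixed linear decoder cannot.

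Some cases remain open. For $n+m\le3$, we place the entropy exponent only between $n+m$ and $\frac45(1+n+m)$. For $m=1$, the bound on network size does not improve on the generic one. The holding time $\delta$ is fixed throughout, and we make no claim about training by gradient methods.

## Appendix A. Proof of Lemma 3.1 (Regularity)

Let $i=0$ and $t=T-z^2$. The process $Y_\rho=s_{t+z^2\rho}$, $0\le\rho\le1$, has the law of the solution of
$$dY=z^2h(T-z^2+z^2\rho,Y,a)\,d\rho+z\,\sigma(T-z^2+z^2\rho,Y,a)\,dW_\rho,\qquad Y_0=s.$$
Its coefficients and the rescaled reward $z^2r$ are Lipschitz in $(z,Y,a)$. The claim follows from (S).

For $i\ge1$, use $Y_\rho=s_{t+\rho}$ on $[0,\delta]$, where $t=T-i\delta-z^2$. The coefficients are again Lipschitz in $(z,Y,a)$. The terminal reward $V^*(T-(i-1)\delta-z^2,Y_\delta)$ is Lipschitz in $(z,Y_\delta)$ by induction, so (S) applies again. ∎

## Appendix B. Proof of Lemma 3.2 (Stability)

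Fix $a$, and regard functions on $\mathcal S$ as periodic functions on $\mathbb R^n$. Within step $k$, write $\Sigma,\mathcal L,F$ for $\Sigma_{k,J},\mathcal L_{k,J},F_{k,J}$. Since $\Sigma$ contains the block $\eta I$, every vector or matrix $X$ satisfies
$$\eta|X|\le|\Sigma^\top X|.\tag{B.1}$$

**Step 1: Local norms.** Put $w(z)=\eta^{-n}(1+|z|^2/\eta^2)^{-n-1}$ and
$$\langle f,f'\rangle_x=\int_{\mathbb R^n}w(x-y)\,f(y)\cdot f'(y)\,dy,\qquad\|f\|_x^2=\langle f,f\rangle_x.$$
We have $|\nabla^iw|\le C_i\eta^{-i}w$ and $|z||\nabla w|\le Cw$.

Define $\|f\|_{x,+}$ with the heavier weight $(1+|z|^2/\eta^2)w(z)$, which is still integrable. Splitting $\mathbb R^n$ into cubes of side $\eta$ gives, for random $f$,
$$\mathbb E\|f\|_{x,+}^2\le C\sup_{x'}\mathbb E\|f\|_{x'}^2.\tag{B.2}$$

Translation by $z$ has norm at most $C(1+|z|/\eta)^{n+1}$ for $\|\cdot\|_x$. A multiplier $\psi(\xi/N)$ with fixed $\psi\in C_c^\infty$ has kernel $N^n\check\psi(Nz)$. Since $N\eta\ge1$, it is bounded for $\|\cdot\|_x$. Taking $\psi=1$ on the ball of radius $2$ gives, for $f\in\mathcal T_{2N}$,
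$$\|\nabla f\|_x\le CN\|f\|_x,\qquad|f(x)|^2\le C\theta^n\|f\|_x^2.\tag{B.3}$$
The second bound is Cauchy–Schwarz, using $\int N^{2n}|\check\psi(Nz)|^2w(z)^{-1}dz\le C(N\eta)^n$.

**Step 2: A local energy inequality.** Every smooth periodic scalar or vector function $Z$ satisfies
$$2\langle Z,\mathcal LZ\rangle_x\le\mathcal L\|Z\|_x^2-\tfrac12\|\Sigma^\top\nabla Z\|_x^2+C\|Z\|_{x,+}^2,\tag{B.4}$$
where on the right $\mathcal L$ acts on the variable $x$. The proof is a commutator computation of the type used in [16].

Put $f=|Z|^2$, so that $\mathcal Lf=2Z\cdot\mathcal LZ+|\Sigma^\top\nabla Z|^2$. Put $S^\pm=\Sigma(y)\pm\Sigma(x)$. With summation over repeated indices,
$$(w*\mathcal Lf-\mathcal L(w*f))(x)=\int w(x-y)\Big[\tfrac12S^-_{il}S^+_{jl}\,\partial_i\partial_jf+(h_J(y)-h_J(x))\cdot\nabla f\Big]dy.$$
Integrate the first term by parts in $y_i$. Since $\Sigma$ is $C$-Lipschitz,
$$|\nabla_y(wS^-)|\le Cw,\qquad|S^-||\nabla_yS^+|\le C|x-y|,$$
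$$|(S^+)^\top\nabla f|\le2|\Sigma(y)^\top\nabla f|+C|x-y||\nabla f|.$$
By (B.1) and $|\Sigma^\top\nabla f|\le2|Z||\Sigma^\top\nabla Z|$, the commutator is at most
$$C\int w(x-y)\Big(1+\frac{|x-y|}\eta\Big)|Z||\Sigma^\top\nabla Z|\,dy\le\tfrac12\|\Sigma^\top\nabla Z\|_x^2+C\|Z\|_{x,+}^2.$$
This proves (B.4).

**Step 3: The viscosity absorbs the frequency cutoff.** Let $A=\Pi\mathcal L-H$. We claim that for $e\in\mathcal T_N$,
$$\langle e,Ae\rangle_x\le\langle e,\mathcal Le\rangle_x+C\|e\|_x^2,\qquad\|Ae\|_x\le C\tau^{-1/2}\|e\|_x.\tag{B.5}$$
The second bound follows from (B.3), because $N^2\le(\eta N)^{2p}=\tau^{-1/2}$.

For the first, put $Y_i=\eta^i\|\nabla^ie\|_x$ and $Y=\sum_{i\le p}Y_i$. One integration by parts gives $Y_i^2\le CY_{i-1}(Y_i+Y_{i+1})$. Induction on $i$ then gives $Y_i\le\rho Y_{i+1}+C_\rho Y_0$ for every $\rho>0$ and $i<p$. Consequently,
$$\langle e,He\rangle_x=\eta^{2p}\int\nabla^p(we):\nabla^pe\ \ge\ Y_p^2-CY_p\sum_{i<p}Y_i\ \ge\ cY^2-CY_0^2.$$

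Next, $\mathcal Le\in\mathcal T_{2N}$. On this space, $I-\Pi=N^{-2p}(-\Delta)^p\Psi$, where $\Psi$ has symbol
$$\chi(\xi/4N)\,(1-\chi(\xi/N))\,|2\pi\xi/N|^{-2p}.$$
By Step 1, $\Psi$ is bounded for $\|\cdot\|_x$. Leibniz' rule, (2) and (B.3) give $\|\nabla^p\mathcal Le\|_x\le CN^2\eta^{-p}Y$. Moving $p$ derivatives onto $we$, we obtain
$$|\langle e,(I-\Pi)\mathcal Le\rangle_x|\le CN^2(\eta N)^{-2p}Y^2=C\theta^{-2}Y^2.$$
For large $\theta$ this is less than $cY^2$, which proves (B.5).

**Step 4: The reference solution.** Let $u$ be the continuous solution of $\partial_tu+F_{k,J}u=0$ on the intervals $[t_k,t_{k+1}]$, with $u(t_{k_1})=\varphi_J$. On each interval the equation is strictly parabolic with smooth data, so $u$ is smooth there. By Feynman–Kac, (2) and (S),
$$|u(t_k,s)-U^\varphi(t_k,s;t_{k_1},a)|\le C\eta.\tag{B.6}$$

We bound the derivatives of $u$ by Bernstein's method. For a multi-index $\alpha\ne0$ and a symmetric matrix $X$, (2) and (B.1) give
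$$|\partial^\alpha(\Sigma\Sigma^\top):X|\le C\eta^{1-|\alpha|}\big(|\Sigma^\top X|+\eta|X|\big)\le C\eta^{1-|\alpha|}|\Sigma^\top X|.$$
Fix $\ell$ and let $Z=(\eta^{|\alpha|-1}\partial^\alpha u)_{1\le|\alpha|\le\ell}$. Differentiating the equation and using the last bound yields
$$|(\partial_t+\mathcal L)Z|\le C_\ell\big(1+|Z|+|\Sigma^\top\nabla Z|\big).\tag{B.7}$$
Hence
$$(\partial_t+\mathcal L)|Z|^2=2Z\cdot(\partial_t+\mathcal L)Z+|\Sigma^\top\nabla Z|^2\ge-C_\ell(1+|Z|^2).$$
The maximum principle gives $|\nabla^iu|\le C_i\eta^{1-i}$ for all $i\ge1$. We draw two consequences.

First, $|\hat u(\xi)|\le C_i(\eta|\xi|)^{-i}$ for every $i$. Since $\eta N=\theta$ is a fixed positive power of $1/\eta$, it follows that $\|u-\Pi u\|_{C^2}\le C\eta$. We also have $|H\Pi u|\le C\eta$ and $|\partial_t^2u|=|\mathcal LFu|\le C\eta^{-3}$. Since $\tau\le\eta^4$, Taylor's formula shows that $\bar u_k=\Pi u(t_k)$ satisfies, in the uniform norm,
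$$\bar u_k=\bar u_{k+1}+\tau(\Pi F-H)\bar u_{k+1}+O(\tau\eta).\tag{B.8}$$

Second, define
$$G_k(x)=\|\nabla u(t_k)\|_x^2,\qquad\Gamma_k(x)=\|\Sigma^\top\nabla^2u(t_{k+1})\|_x^2.$$
With $u$ evaluated at $t_{k+1}$ on the right, Taylor's formula gives $\nabla u(t_k)=\nabla u+\tau\nabla Fu+O(\tau)$, and $\tau^2|\nabla Fu|^2\le C\tau$. By (B.7) with $\ell=1$,
$$G_k\le G_{k+1}+2\tau\langle\nabla u,\mathcal L\nabla u\rangle_x+C\tau(1+\Gamma_k^{1/2}).$$
Applying (B.4) to $\nabla u$, we get
$$G_k\le(I+\tau\mathcal L)G_{k+1}-\tfrac14\tau\Gamma_k+C\tau.\tag{B.9}$$
This is the localized energy estimate announced in Section 2.2.

**Step 5: The variance of one step.** Put $e_k=v_k-\bar u_k\in\mathcal T_N$, so that $e_{k_1}=0$. Write $e=e_{k+1}$. By (3) and (B.8),
$$e_k=e+\tau Ae+\tau\Xi_k+\zeta_k',\qquad\|\zeta'_k\|_\infty\le C\tau\eta,$$
where
$$\Xi_k=\sum_{j>J/2}\Big(\frac{\beta_{kj}}{q_j}-1\Big)\Pi(F_{k,j}-F_{k,j-1})v_{k+1}.$$
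Given the coins with time index greater than $k$, the summands are independent and centered.

The matrix $S=\Sigma_{k,j}-\Sigma$ satisfies $|S|\le C2^{-j}$, and
$$\Sigma_{k,j}\Sigma_{k,j}^\top-\Sigma\Sigma^\top=S\Sigma^\top+\Sigma S^\top+SS^\top.$$
Using (B.1) and $2^{-j}\ge\eta$, we find
$$|(F_{k,j}-F)v|\le C\,\frac{4^{-j}}\eta\big(|\Sigma^\top\nabla^2v|+|\nabla v|+1\big).$$
Applying (B.3) to $e$ and to $\Sigma^\top\nabla e\in\mathcal T_{2N}$ gives
$$\|\Sigma^\top\nabla^2e\|_x+\|\nabla e\|_x\le CN\big(\|\Sigma^\top\nabla e\|_x+\|e\|_x\big).$$
Now substitute $v_{k+1}=e+\bar u_{k+1}$. Since $\tau q_j^{-1}(4^{-j}/\eta)^2=\theta^{-3}\eta^2$ and $\eta N=\theta$,
$$\tau\,\mathbb E\|\Xi_k\|_x^2\le\frac{CJ}\theta\Big(\mathbb E\|\Sigma^\top\nabla e\|_x^2+\mathbb E\|e\|_x^2+\eta^2\Gamma_k+\eta^2\Big).\tag{B.10}$$

**Step 6: Closing the estimate.** Let $E_k(x)=\mathbb E\|e_k\|_x^2$. Young's inequality and the centering of $\Xi_k$ give
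$$E_k\le(1+\tau)\,\mathbb E\big[\|e+\tau Ae\|_x^2+\tau^2\|\Xi_k\|_x^2\big]+C\tau\eta^2.$$
Expand the first square and use (B.5), (B.4) and (B.2). For large $\theta$, the factor $CJ/\theta$ in (B.10) is at most $\frac14$, so the dissipation in (B.4) absorbs the first term of (B.10). Therefore
$$E_k\le(1+\tau)\Big[(I+\tau\mathcal L)E_{k+1}+\tfrac14\tau\eta^2\Gamma_k+C\tau\big(\sup E_{k+1}+\eta^2\big)\Big].$$
Add $(1+\tau)\eta^2$ times (B.9). The terms in $\Gamma_k$ cancel, and $\Phi_k=E_k+\eta^2G_k$ satisfies
$$\Phi_k\le(1+\tau)\Big[(I+\tau\mathcal L)\Phi_{k+1}+C\tau\big(\sup\Phi_{k+1}+\eta^2\big)\Big].$$

The function $\Phi=\Phi_{k+1}$ is the convolution of $w$ with a nonnegative function. Hence $|\nabla^i\Phi|\le C_i\eta^{-i}\Phi$, and $|\mathcal L^2\Phi|\le C\eta^{-4}\sup\Phi$. Since $e^{\tau\mathcal L}$ is a Markov operator,
$$(I+\tau\mathcal L)\Phi\le e^{\tau\mathcal L}\Phi+\tau^2\|\mathcal L^2\Phi\|_\infty\le(1+C\tau)\sup\Phi.$$
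Thus $\sup\Phi_k\le(1+C\tau)\sup\Phi_{k+1}+C\tau\eta^2$. As $\Phi_{k_1}\le C\eta^2$, Gronwall's inequality gives $E_k\le C\eta^2$.

By (B.3), $\mathbb E|e_k(s)|^2\le C\theta^n\eta^2$. Together with (B.6) and $|u-\Pi u|\le C\eta$, this proves the lemma. ∎

## Appendix C. Proof of Lemma 3.3 (Few Tables Answer All Queries)

**(a)** By (S), rounding $t$ and $b$ costs $C\eta$. By Lemma 3.2 and Chebyshev's inequality, one run errs by more than $C\theta^{n/2}\eta$ with probability at most $1/8$. Whenever this probability is at most $1/4$, Hoeffding's inequality bounds the failure probability of the median by $e^{-R/8}$. A union bound over the queries finishes the proof.

**(b)** The expected number of level-$j$ coins equal to $1$ is at most $C\theta^3(2^{-j}/\eta)^4$. The sum over $j>J/2$ is $O(\theta^3\eta^{-2})$.

Each such coin calls for one table of level $j$ and one of level $j-1$. Only $O(2^j)$ distinct pairs of this kind exist. Their expected number of entries is therefore at most
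$$C2^{jD}\min\{2^j,\ \theta^3\eta^{-4}2^{-4j}\}.$$
If $2^j\le\eta^{-4/5}$, the first option gives at most $C\eta^{-4(D+1)/5}$. On the range $\eta^{-4/5}\le2^j\le\eta^{-1}$, the second option is monotone in $j$, and it gives at most $C\theta^3\eta^{-D^*}$ at both endpoints.

Finally, all tables of level $J/2$ together have $O(\eta^{-(D+1)/2})$ entries. Summing over the levels proves the claim. ∎

## Appendix D. Proof of Theorem 4.1 (Linear Decoders and Deterministic Sampling)

**Step 1: Upper bounds.** By Lemma 3.1, multilinear interpolation in $(z,s,a)$ with mesh $c\epsilon$ gives $\mathsf M\le C\epsilon^{-(D+1)}$.

For $\mathsf E^{\rm det}$, sample the data on a grid of mesh $c\epsilon$ and output the Q-function of any admissible problem consistent with the samples. Applying (S) on each of the $T/\delta$ blocks shows that the error is at most $\epsilon$.

**Step 2: Travelling waves.** Take $\kappa=1$ in the Lipschitz case. For a large integer $K$, choose $\xi\in\mathbb Z^n$ and $\xi'\in\mathbb Z^m$ with all entries in $(K,2K]$. Choose $\omega=2i/T$ with $i$ an integer in $[1,c_0K]$. Set $\sigma=0$, $g=0$ and
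$$h=(\omega/\xi_1,0,\dots,0),\qquad r=c_1K^{-\kappa}\cos2\pi(\xi\cdot s+\xi'\cdot a-\omega t).$$
For small fixed $c_0,c_1$, these are admissible problems. There are at least $cK^{D+1}$ of them.

While an action is held, the reward is constant along the trajectory. At every $(t,s)$, some action makes the cosine equal to $1$. Backward induction gives $V^*(t,s)=c_1K^{-\kappa}(1-e^{-\lambda(T-t)})/\lambda$, and hence
$$Q^*=\alpha(t)\,r(t,s,a)+\alpha_0(t),\qquad\alpha(t)=\frac{1-e^{-\lambda(t^+-t)}}\lambda.$$
The functions $\alpha$ and $\alpha_0$ are common to the whole family.

On $\Omega=[0,T/2]\times\mathcal S\times\mathcal A$ we have $\alpha\ge c$. The cosines, multiplied by $\sqrt2$, are orthonormal for normalized Lebesgue measure on $\Omega$.

Suppose an $M$-dimensional space $X$ approximates all these $Q^*$ within $\epsilon$. Then $X'=\alpha^{-1}(X+\mathbb R\alpha_0)$ approximates each orthonormal function within $CK^\kappa\epsilon$. Choose $K\asymp\epsilon^{-1/\kappa}$ so that this is at most $\frac12$. Each projection onto $X'$ then has squared norm at least $\frac34$. By Bessel's inequality, these squared norms sum to at most $M+1$. Thus $M\ge c\,\epsilon^{-(D+1)/\kappa}$.

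On the cube $\mathcal S=[0,1]^n$, multiply $h$ by a smooth cutoff in $s_1$ that equals $1$ on $[\frac14,\frac34]$ and vanishes near $0$ and $1$. Reduce $c_0$ so that the data remain admissible and $|h|\le1/(4T)$. Take $\xi_1\in4\mathbb Z$ and restrict $\Omega$ to $s_1\in[\frac14,\frac12]$. The argument is then unchanged. All other lower bounds of Section 4 use $h=\sigma=0$ and need no modification.

**Step 3: Deterministic sampling.** Suppose an algorithm queries a set $P\subset K_Q$ when all data are zero. It receives the same answers if $r$ is replaced by $\Lambda\min\{1,\operatorname{dist}(\cdot,P)\}$.

This reward is at least $c(1+|P|)^{-1/(D+1)}$ on half of $[T-\delta,T]\times\mathcal S\times\mathcal A$. By Fubini's theorem, some value $Q^*(T-\delta,s,a)$ is at least $c(1+|P|)^{-1/(D+1)}$. That value must be at most $2\epsilon$, so $|P|\ge c\,\epsilon^{-(D+1)}$. ∎

## Appendix E. Proof of Theorem 4.2 (Gain of Exactly One Dimension)

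**Step 1: Lower bounds.** Take $h=\sigma=0$, $g=0$ and $r=r(s,a)$. Then $Q^*(T-\delta,\cdot,\cdot)=\lambda^{-1}(1-e^{-\lambda\delta})r$.

There are $P\ge c\,\epsilon^{-D}$ disjointly supported bumps in $(s,a)$, each raising $Q^*$ by more than $2\epsilon$ somewhere, such that every sum of distinct bumps is an admissible reward. Hence $\mathsf B\ge P$.

Run a randomized algorithm with fewer than $P/3$ evaluations on the zero problem. Some bump is queried with probability less than $1/3$. The algorithm cannot succeed with probability $2/3$ both on that bump and on the zero problem. Hence $\mathsf E^{\rm ran}\ge P/3$.

As in [5], a network with $W$ weights is described by $CW(\log W+\log^2(1/\epsilon))$ bits. Comparing this with $\mathsf B$ gives the lower bound on $\mathsf W$.

For the upper bounds, let $\tilde O$ hide powers of $J$. We will reach error $C\theta^{n/2}\eta$ with $\tilde O(\theta^3\eta^{-D^*})$ bits or evaluations, and with
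$$\tilde O\big(\theta^3\eta^{-D^*}+\theta^{n+4}\eta^{-n-2}\big)\tag{E.1}$$
weights. This suffices, because $\theta=\eta^{-1/(p-2)}$, $p$ may be fixed as large as we wish, and consecutive admissible values of $\eta$ have a fixed ratio.

**Step 2: Bits.** Store the rounded values of $V^*$ on $\mathcal G_\eta\times(\eta\mathbb Z^n/\mathbb Z^n)$. There are $O(\eta^{-n-1})\le O(\eta^{-D})$ of them.

To each point $(t,s,a)$ of the grid of mesh $\eta^2$ in $K_Q$, attach the query with $b=t^+$ and $\varphi=V^*(t',\cdot)$, where $t'\in\mathcal G_\eta$ is adjacent to $t^+$. By Lemma 3.1, the exact answer is within $C\eta$ of $Q^*$ on all neighboring cells.

By Lemma 3.3 and Markov's inequality, some outcome of the coins makes every answer accurate and keeps both counts in Lemma 3.3(b), summed over the $R$ families, within four times their expectations. Record the positions of the coins equal to $1$ and the tables called for. Each position or entry takes $O(J)$ bits. A fixed decoder then reproduces all answers.

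**Step 3: Random evaluations.** Here $V^*$ is unknown, so we compute it backward, one block at a time. Let $C_0$ bound its Lipschitz constant in $s$.

Suppose values $\tilde V(y)$ on the $\eta$-grid have error at most $\rho$. Then the function
$$s\mapsto\min_y\{\tilde V(y)+C_0\operatorname{dist}(s,y)\}$$
is $C_0$-Lipschitz and has error at most $\rho+C\eta$. Begin by applying this to samples of $g$.

For each block, draw fresh coins. Apply Lemma 3.3 to the times $t\in\mathcal G_\eta$ in that block and to all $(s,a)$ on the $\eta$-grid, taking $\varphi$ to be the approximation already built at $t^+$. Maximize over grid actions and form the Lipschitz function above.

Each of the $T/\delta$ blocks adds $C\theta^{n/2}\eta$ to the error and $\eta$ to the failure probability. By Lemma 3.1, the computed values determine $Q^*$ everywhere to the same order. Abort if the number of evaluations exceeds ten times its expectation. The algorithm then succeeds with probability at least $2/3$.

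**Step 4: A Boolean circuit.** We implement the decoder of Step 2, with the coins and tables built in. The input is the binary representation of a grid point $(t,s,a)$, clipped to the domain.

Multiplexers select the stored slice of $V^*$, the rounded time $t^+$, and the slice of every table at the action $a$. Their size is, up to logarithms, the amount of stored data plus $O(\eta^{-2})$. This is the first term of (E.1).

Executing all $T/\tau$ steps separately would cost too much, so we group them. Going backward, end a *segment* at step $k$ if some $\beta_{kj}=1$ or if $t_k\in\sqrt\tau\,\mathbb Z$. Since $\tau^{-1/2}=\theta^4\eta^{-2}$, one family has $O(\theta^4\eta^{-2})$ segments in expectation. As $\sqrt\tau$ divides $\eta^2$, every query uses whole segments. A multiplexer bypasses the unused ones.

In a segment, all steps except the last apply the same map $v\mapsto v+\tau(A_0v+r_{J/2})$, where $A_0=\Pi\mathcal L_{k,J/2}-H$. On $\mathcal T_N$ with the $L^2$ norm, $\|A_0\|\le C\tau^{-1/2}$. The composition of $\ell\le\tau^{-1/2}$ such steps is
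$$v+\sum_{i=1}^{\ell}\binom\ell i\tau^iA_0^{i-1}(A_0v+r_{J/2}).$$
The $i$-th term has norm at most $C^i(1+\|v\|_2)/i!$. If $\|v\|_2\le\tau^{-1}$, then $O(J)$ terms give accuracy $\eta^{C'}$ for any prescribed fixed $C'$.

Represent functions by their Fourier coefficients. Forming a coefficient $f_j$ from its slice, or applying $A_0$ or $\Pi F_{k,j}$, takes a bounded number of fast Fourier transforms and entrywise products of size $O(N^n)$. A segment consists of $O(J)$ such operations, each amplifying errors by at most $\eta^{-C}$.

Fixed-point arithmetic with $O(J^2)$ digits therefore computes a segment to uniform accuracy $\tau\eta$ with $\tilde O(N^n)$ gates, provided its input satisfies $\|v\|_2\le\tau^{-1}$. Summing over segments gives the second term of (E.1). Evaluating at $s$, taking the median and restoring the factor $e^{\lambda t}$ fit within the same bound.

It remains to check accuracy. Let $\zeta_k$ be the computational error of a segment when step $k$ ends it, and zero at other steps. Once a segment input has exceeded the threshold $\tau^{-1}$, set all further $\zeta_k$ to zero. Then $\zeta_k$ depends only on coins with time index at least $k$, so Lemma 3.2 applies.

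In particular, $\mathbb E\|v_k\|_2^2\le C$, and the threshold is ever exceeded with probability at most $(T/\tau)\,C\tau^2\le1/8$. Outside this event, the circuit computes (3). Each run thus fails with probability at most $1/4$, as Appendix C permits. We fix a good outcome of the coins as in Step 2.

**Step 5: A ReLU network.** On bits, $x\wedge y=\operatorname{ReLU}(x+y-1)$ and $\neg x=1-x$. The circuit is therefore a ReLU network of comparable size, with a final linear layer reading $O(J)$ output digits.

To accept real inputs, we use a median of shifts, as in [18]. Fix a power of two $P_0>2(D+1)$. Each binary digit of $\lfloor x/\eta^2\rfloor$ agrees with a sum of $O(\eta^{-2})$ ReLU ramps, unless $x$ lies within $\eta^2/(4P_0)$ of $\eta^2\mathbb Z$.

Run $2D+3$ copies of the network, shifting every coordinate by $i\eta^2/P_0$ in copy $i=0,\dots,2D+2$. Each of the $D+1$ coordinates is exceptional in at most one copy. A majority of the outputs are therefore accurate, and so is their median. This median is a ReLU network of constant size. All weights have $O(J)$ digits. ∎

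## Appendix F. Proof of Theorem 5.1 (Sparse Grids under Ellipticity)

**Step 1: Reduction to one upper bound.** We have $Q^*(T,s,a)=g(s)$. If $g=0$ and $r=r(a)$, then $Q^*(T-\delta,s,a)$ is a fixed positive multiple of $r(a)$. Sums of bumps in $g$ or in $r$ give $\mathsf B\ge c\,\epsilon^{-\max\{n,m\}}$.

Covering a bounded ball in the range of a decoder gives $\mathsf B(2\epsilon)\le C\,\mathsf M(\epsilon)\log(1/\epsilon)$. It therefore suffices to bound $\mathsf M$ from above.

**Step 2: Interior estimates.** Fix $\mu\in(1,2)$. Let $[z]_\mu$ be the $(\mu-1)$-Hölder seminorm of $\nabla z$ in $s$ plus the $\mu/2$-Hölder seminorm of $z$ in $t$. Multilinear interpolation with time mesh $\rho^2$ and space mesh $\rho$ has error at most $C\rho^\mu[z]_\mu$.

Extend the data to $t<0$ by their values at $0$, and let $\mathcal L^a$ be the generator under action $a$. Suppose $\partial_tz+\mathcal L^az=f$ for $b-t\in[\ell/8,\ell]$, where $\ell\le2T$. Let $\operatorname{osc}z$ be the largest oscillation of $z$ over this time interval and a ball of radius $2\sqrt\ell$.

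The interior Sobolev and Schauder estimates [21, Chs. IV and VII], with Sobolev embedding and parabolic scaling, give on the layer $b-t\in[\ell/4,\ell]$
$$\ell^{\mu/2}[z]_\mu\le C(\operatorname{osc}z+\ell\|f\|_\infty),\qquad\ell\|\nabla^2z\|_\infty\le C(\operatorname{osc}z+\ell\|f\|_{C^{0,1}}).\tag{F.1}$$

**Step 3: Mixed regularity.** Write $U(t,s;b,a)$ for $U^{V^*(b,\cdot)}(t,s;b,a)$. Let $\Delta_a$ denote the difference between actions $a$ and $a'$. By (S),
$$|U-V^*(b,s)|\le C\sqrt{b-t},\qquad|\Delta_aU|\le C|a-a'|\sqrt{b-t}.\tag{F.2}$$
Then (F.1) gives $|\nabla^2U|\le C(b-t)^{-1/2}$. Thus $\Delta_aU$ solves an equation with source $O(|a-a'|(b-t)^{-1/2})$. Applying (F.1) again, on the layer $b-t\in[\ell/4,\ell]$,
$$[U]_\mu\le C\ell^{(1-\mu)/2},\qquad[\Delta_aU]_\mu\le C|a-a'|\,\ell^{(1-\mu)/2}.\tag{F.3}$$

Let $\Delta_b$ denote the difference between terminal times $b'>b$, and put $\varrho=\sqrt{b'-b}$. For $t<b$, the function $\Delta_bU$ solves the homogeneous equation. At $t=b$, Lemma 3.1 and (F.2) give $|\Delta_bU|\le C\varrho$ and $|\Delta_a\Delta_bU|\le C|a-a'|\varrho$. The maximum principle and (F.1) yield
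$$|\nabla^2\Delta_bU|\le C\min\Big\{\frac\varrho{b-t},\frac1{\sqrt{b-t}}\Big\}\le C\varrho^{\mu-1}(b-t)^{-\mu/2}.$$
By periodicity, the gradient obeys the same bound. Hence $\Delta_a\Delta_bU$ has source $O(|a-a'|\varrho^{\mu-1}(b-t)^{-\mu/2})$, which is integrable in time.

Put $\|z\|_\mu=\|z\|_\infty+[z]_\mu$. The maximum principle and (F.1) now give, for $b-t\in[\delta/2,2\delta]$,
$$\|\Delta_bU\|_\mu\le C\varrho^{\mu-1},\qquad\|\Delta_a\Delta_bU\|_\mu\le C|a-a'|\varrho^{\mu-1}.\tag{F.4}$$

**Step 4: The sparse grid.** We use the standard truncation by total level [19]. Let $K$ be a large integer and put
$$\omega=\max\{n,\ m,\ (n+2)/\mu,\ 2/(\mu-1)\}.$$

Divide $[0,T-\delta]$ into intervals $I$ of length $\delta/2$, and consider $U$ on $(I\times\mathcal S)\times(I+\delta)\times\mathcal A$. Let $P^1_i,P^2_i,P^3_i$ be multilinear interpolation in these three factors, with meshes comparable to
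$$(2^{-2i/\mu},\,2^{-i/\mu}),\qquad2^{-2i/(\mu-1)},\qquad2^{-i},$$
respectively. Put $R^l_i=P^l_i-P^l_{i-1}$, with $P^l_{-1}=0$.

For $i\ge1$, the operators $R^2_i$ and $R^3_i$ are, at each point, averages of differences over distances at most a constant times the mesh. Therefore (F.2)–(F.4) give
$$\|R^1_{i_1}R^2_{i_2}R^3_{i_3}U\|_\infty\le C2^{-(i_1+i_2+i_3)}.$$
The operator on the left has rank at most $C2^{\omega(i_1+i_2+i_3)}$. Keep the terms with $i_1+i_2+i_3\le K$ and set $b=t+\delta$. This approximates $Q^*$ within $CK^22^{-K}$ from a fixed space of dimension at most $CK^32^{\omega K}$.

On $[T-\delta,T]$ we have $b=T$. For $0\le i_2\le K$, put $\ell=4^{-i_2}\delta$ and consider the layer $T-t\in[\ell/4,\ell]$. Multiply the time and space meshes of $P^1_i$ by $\ell$ and $\sqrt\ell$. By (F.2) and (F.3), for $(i_1,i_3)\ne(0,0)$,
$$\|R^1_{i_1}R^3_{i_3}U\|_\infty\le C2^{-(i_1+i_2+i_3)}.$$
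The rank is at most $C2^{(n+2)i_1/\mu+ni_2+mi_3}$. The same truncation therefore gives the same bounds on error and dimension. On the remaining interval next to $T$, use the interpolant of $g$ with mesh $2^{-K}$.

Finally, average the resulting piecewise function in $t$ over windows of length $4^{-K}$. This fixed linear operation makes it continuous and, by Lemma 3.1, adds error $C2^{-K}$. Thus
$$\mathsf M(CK^22^{-K})\le CK^32^{\omega K}.$$
As $\mu\uparrow2$, the exponent $\omega$ tends to $\max\{n,m,1+n/2,2\}=\max\{n,m\}$. ∎
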